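# A SHORT PROOF OF CONSISTENCY OF THE MAXIMUM PRODUCT OF SPACINGS METHOD FOR FAMILIES COMPACT IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Shao (2001) showed that every asymptotic maximum product of spacings (MPS) estimator is strongly consistent when the model is compact in total variation and contains the true distribution, whose cdf is assumed continuous. We give a short proof under the same hypotheses. It rests on one moment bound for uniform spacings and on the almost everywhere differentiability of monotone functions. It needs no densities, no limit theorem for logarithms of spacings and no covering argument. We also show by example that the companion theorem for noncompact parameter sets fails as stated for asymptotic MPS estimators. Its conclusion holds if, as the parameter diverges, the model's mass leaves a neighborhood of almost every point.

*Key words and phrases:* Hölder's inequality, Pyke's modified empirical distribution, spacings, strong consistency, total variation distance.

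## 1. Introduction

The maximum product of spacings (MPS) method of Cheng and Amin (1983) and Ranneby (1984) fits a distribution by making the probabilities of the gaps between observations as even as possible. Let $X_1,X_2,\ldots$ be i.i.d. with law $P_0$ and continuous cdf $F_0$, and write $N=n+1$. The order statistics of the first $n$ observations cut the line into the intervals
$$I_j=(X_{j-1:n},X_{j:n}]\cap\mathbf R,\qquad 1\le j\le N,$$
where $X_{0:n}=-\infty$ and $X_{N:n}=\infty$. An MPS estimator maximizes $\prod_j P(I_j)$ over the model. Equivalently, it maximizes
$$S_n(P)=\frac1N\sum_{j=1}^N\log\frac{P(I_j)}{P_0(I_j)},\qquad \log 0=-\infty. \tag{1.1}$$

Consistency has been studied by Ranneby (1984), Shao and Hahn (1999) and, for generalized spacing criteria, Ekström (2001). Shao (2001, Theorems 2.1 and 2.1\*) found that compactness in total variation is enough, with no domination condition of the kind Wald (1949) imposed on the likelihood.

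Shao's is the only proof in this generality known to us. It starts from Theorem 4.1 of Shao and Hahn (1995), which bounds $\limsup S_n(P)$ for a fixed $P$. To extend the bound to a ball around $P$, it perturbs the density of $P$, estimates short and long spacings separately, and balances three small constants. A finite covering finishes the argument. The proof is written for densities, with the general case left to the probability integral transform.

We dispense with the fixed-$P$ limit theorem, the perturbation, the splitting and the covering. Write $S_n=\int_0^1h_n\log r_n$, where the weight $h_n$ depends only on the sample and $r_n$ records the ratios in (1.1). The weights converge weakly to $1$. Along a convergent sequence of candidate distributions, a small power of $r_n$ converges strongly. Since the logarithm lies below a suitably normalized power, we can pass to the limit in the product. The fixed-$P$ bound is a by-product (Remark A.1).

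The ingredients have precedents. The exponential representation of spacings and the total variation bound in (A.1) both occur in Shao's proof. The function $h_n$ is the density of Pyke's modified empirical distribution, which Shao (2001, Section 3) uses for another purpose. Powers replace logarithms in Hellinger arguments for maximum likelihood (van de Geer (1993)) and in generalized spacing criteria (Ghosh and Jammalamadaka (2001)). Limits of probability ratios over shrinking cells are familiar in spacing estimation; see Kuljus and Ranneby (2019). Van Zwet (1980) paired weakly convergent weights with strongly convergent functions, through Hölder's inequality, in his strong law for $L$-statistics. Our contribution is to prove Shao's theorem by such a pairing.

Section 2 states the theorem, and Section 3 treats noncompact parameter sets. The proofs are collected in the Appendix. Shao's results on concave and unimodal distributions are not considered.

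## 2. The Consistency Theorem for Compact Families

Let $\{P_\theta:\theta\in\Theta\}$ be a family of probability measures on $\mathbf R$, with $P_0=P_{\theta_0}$ for some $\theta_0\in\Theta$. As in Shao (2001), $\{\hat\theta_n\}$ is an *asymptotic MPS estimator* of $\theta_0$ if
$$\liminf_{n\to\infty}S_n(P_{\hat\theta_n})\ge0\qquad\text{a.s.} \tag{2.1}$$
Exact maximizers qualify, because $S_n(P_0)=0$. Put $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Theorem 2.1** (Shao (2001))**.** *Let $(\Theta,d)$ be a compact metric space, and let $\theta\mapsto P_\theta$ be one-to-one and continuous in total variation. If $F_0$ is continuous, then every asymptotic MPS estimator satisfies $d(\hat\theta_n,\theta_0)\to0$ almost surely.*

Shao's Theorem 2.1\* is the case in which $\Theta$ is itself a set of probability measures and $d=d_{TV}$. We deduce the theorem from a statement that involves no model.

**Proposition 2.1.** *If $F_0$ is continuous, then almost every sample sequence has the following property. Whenever $P$ and $Q_n$ are probability measures on $\mathbf R$ such that, along some subsequence,*
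$$d_{TV}(Q_n,P)\to0\qquad\text{and}\qquad\liminf S_n(Q_n)\ge0,$$
*we have $P=P_0$.*

Both statements are proved in the Appendix.

**Remark 2.1.** The measures $P$ and $Q_n$ may have atoms or singular parts, and $F_0$ need not be absolutely continuous or strictly increasing.

**Remark 2.2.** The exceptional null set does not depend on $P$, on $\{Q_n\}$ or on the subsequence. These may therefore be chosen after the whole sample sequence has been fixed. This is why no covering is needed.

## 3. Noncompact Parameter Sets

Theorem 2.2 of Shao (2001) concerns an identifiable, $L^1$-continuous family of densities indexed by a closed set $\Theta\subset\mathbf R^d$. It asserts that all asymptotic MPS estimators are consistent provided that
$$f_\theta(x)\to0\quad\text{as }|\theta|\to\infty,\qquad\text{for almost every }x. \tag{3.1}$$
This condition is not sufficient.

**Example 3.1.** Let $\Theta=[0,\infty)$, $\theta_0=0$ and $f_0=1_{[0,1)}$. For integers $k\ge1$ put
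$$A_k=\bigcup_{i=0}^{k-1}\Big[\frac ik,\frac{i+2^{-k}}k\Big),\qquad f_k=2^k1_{A_k}.$$
Interpolate by $f_{k+t}=(1-t)f_k+tf_{k+1}$ for $k\ge0$ and $0<t<1$.

This family is $L^1$-continuous. At the point $2^{-k}/k$ the function $f_k$ jumps, while $f_0,\ldots,f_{k-1}$ are locally constant. Hence the $f_k$ are linearly independent in $L^1$, and the family is identifiable. Since $A_k$ has length $2^{-k}$, almost every $x$ lies in only finitely many $A_k$. This gives (3.1).

The cdf of $f_k$ agrees with $F_0$ at every multiple of $1/k$, so $P_k(I)\ge P_0(I)-2/k$ for every interval $I$. Let $m_n$ be the shortest of the $N$ gaps into which the sample divides $[0,1]$, and take $\hat\theta_n=\lceil 2N/m_n\rceil$. Then
$$S_n(P_{\hat\theta_n})\ge\log(1-1/N)\to0.$$
Thus (2.1) holds, although $\hat\theta_n\to\infty$.

**Remark 3.1.** The example concerns estimators satisfying (2.1) and makes no claim about exact maximizers. The step that fails in the published proof is the choice of a fixed finite union of intervals $B$, with $P_0(B)$ small, that carries most of $P_{\hat\theta_n}$ for all large $n$. In the example, $P_{\hat\theta_n}(B)\to P_0(B)$ for every finite union of intervals.

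Consistency is restored if the mass leaves neighborhoods of points.

**Theorem 3.1.** *Let $\Theta\subset\mathbf R^d$ be closed, let $\theta\mapsto P_\theta$ be one-to-one and continuous in total variation, and let $F_0$ be continuous. Suppose that $P_0$-almost every $x$ lies in an open interval $V$ such that*
$$P_\theta(V)\to0\qquad\text{as }|\theta|\to\infty. \tag{3.2}$$
*Then every asymptotic MPS estimator converges to $\theta_0$ almost surely.*

The proof is at the end of the Appendix.

**Remark 3.2.** By dominated convergence, (3.1) implies (3.2) for any bounded interval $V$ on which the densities are uniformly bounded for large $|\theta|$. In a location family, (3.2) holds for every bounded $V$.

## Appendix A. Proofs of Proposition 2.1 and Theorems 2.1 and 3.1

Besides the Glivenko–Cantelli theorem, the Borel–Cantelli lemma and basic integration theory, we use two textbook facts.

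(I) The $N$ spacings of $n$ independent uniform points in $(0,1)$ are jointly distributed as $\xi_j/(\xi_1+\cdots+\xi_N)$, $1\le j\le N$, where the $\xi_j$ are independent standard exponential variables (Pyke (1965)).

(II) A nondecreasing function $G:[0,1]\to\mathbf R$ has a finite derivative almost everywhere, and $\int_a^bG'\le G(b)-G(a)$ for $0\le a<b\le1$ (Lebesgue's theorem; Royden (1988, Chapter 5)).

Unmarked integrals, norms and convergence in measure refer to Lebesgue measure $\lambda$ on $(0,1)$.

The variables $U_i=F_0(X_i)$ are independent and uniform. We discard the null set on which they are not distinct points of $(0,1)$. With $U_{0:n}=0$ and $U_{N:n}=1$, the interval $J_j=(U_{j-1:n},U_{j:n}]$ has length $D_j=P_0(I_j)>0$. Define two probability densities by
$$h_n=\frac1{ND_j},\qquad r_n^P=\frac{P(I_j)}{D_j}\qquad\text{on }J_j.$$
Then
$$S_n(P)=\int h_n\log r_n^P,\qquad \|r_n^Q-r_n^P\|_1=\sum_j|Q(I_j)-P(I_j)|\le2d_{TV}(Q,P). \tag{A.1}$$

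**Lemma A.1.** *With probability one, $\max_jD_j\to0$, $\sup_n\|h_n\|_{6/5}<\infty$, and $\int h_n\phi\to\int\phi$ for all $\phi\in L^6$.*

**Proof.** By (I), for each $n$,
$$\int h_n^{6/5}=\frac1N\sum_j(ND_j)^{-1/5}\ \overset{\text{dist}}=\ \Big(\frac1N\sum_j\xi_j\Big)^{1/5}\Big(\frac1N\sum_j\xi_j^{-1/5}\Big).$$
The variables $\xi_1$ and $\xi_1^{-1/5}$ have finite fourth moments, and their means $1$ and $\Gamma(4/5)$ are less than $2$. Each of the two averages on the right therefore has fourth central moment $O(N^{-2})$, and exceeds $2$ with probability $O(N^{-2})$. By Borel–Cantelli, almost surely $\|h_n\|_{6/5}\le2$ for all large $n$.

The function $t\mapsto\int_0^th_n$ is within $1/N$ of the empirical cdf of $U_1,\ldots,U_n$. By Glivenko–Cantelli, it almost surely converges uniformly to $t$. Hence $\max_jD_j\to0$, and $\int h_n\phi\to\int\phi$ for every step function $\phi$. Step functions are dense in $L^6$, so Hölder's inequality and the bound on $\|h_n\|_{6/5}$ extend this to every $\phi\in L^6$. ∎

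**Lemma A.2.** *Fix a sample sequence with the properties in Lemma A.1. Let $r_n$ be probability densities on $(0,1)$ such that, along a subsequence, $r_n\to g$ in measure and $\liminf\int h_n\log r_n\ge0$. Then $g=1$ almost everywhere.*

**Proof.** All limits are taken along the subsequence. We have $g\ge0$ a.e., and $\int g\le1$ by Fatou's lemma. For every $\epsilon>0$, Hölder's inequality gives
$$\int|r_n^{1/7}-g^{1/7}|^6\le\int|r_n-g|^{6/7}\le\epsilon^{6/7}+2^{6/7}\lambda\{|r_n-g|>\epsilon\}^{1/7}.$$
Thus $r_n^{1/7}\to g^{1/7}$ in $L^6$. By Lemma A.1 and Hölder's inequality,
$$\int h_nr_n^{1/7}=\int h_n\,(r_n^{1/7}-g^{1/7})+\int h_n\,g^{1/7}\longrightarrow\int g^{1/7}.$$
Now $\log t\le7(t^{1/7}-1)\le t-1$ for $t\ge0$, and the second inequality is strict unless $t=1$. Therefore
$$0\le\liminf\int h_n\log r_n\le\int7(g^{1/7}-1)\le\int(g-1)\le0.$$
Equality holds throughout, which forces $g=1$ a.e. ∎

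**Proof of Proposition 2.1.** Let $q(u)=\inf\{x:F_0(x)\ge u\}$ for $0<u<1$. Since $q(U_i)\le X_i$ and both variables have law $P_0$, they are equal almost surely. Fix a sample sequence that has the properties in Lemma A.1 and satisfies $q(U_i)=X_i$ for all $i$. The rest of the proof is deterministic.

Let $P$ and $Q_n$ be as in the statement, and let $F$ be the cdf of $P$. Define a nondecreasing function by $G=F\circ q$ on $(0,1)$, $G(0)=0$ and $G(1)=1$. For $u\in J_j$,
$$r_n^P(u)=\frac{G(U_{j:n})-G(U_{j-1:n})}{U_{j:n}-U_{j-1:n}}.$$
This is the slope of a chord of $G$ over an interval that contains $u$ and shrinks to it. By (II), $r_n^P\to G'$ a.e. By (A.1), $r_n^{Q_n}\to G'$ in measure along the subsequence. Lemma A.2 now gives $G'=1$ a.e.

Applying (II) on $[0,u]$ and on $[u,1]$ yields $G(u)\ge u$ and $1-G(u)\ge1-u$. Hence $F(q(u))=u$ for $0<u<1$. If $u<F_0(x)$, then $q(u)\le x$ and so $u\le F(x)$. If $u>F_0(x)$, then $q(u)>x$ and so $u\ge F(x)$. Thus $F=F_0$. ∎

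**Proof of Theorem 2.1.** Fix an outcome for which (2.1) and the property in Proposition 2.1 hold. If $\hat\theta_n\to\theta$ along a subsequence, then $P_{\hat\theta_n}\to P_\theta$ in total variation along it. Hence $P_\theta=P_0$, and so $\theta=\theta_0$. A sequence in a compact metric space with only one cluster point converges to that point. ∎

**Remark A.1.** The convergence argument in Lemma A.2 works with any exponent $a\in(0,1/7]$ in place of $1/7$. Letting $a\downarrow0$, we obtain by monotone convergence that, whenever $d_{TV}(Q_n,P)\to0$,
$$\limsup S_n(Q_n)\le\lim_{a\downarrow0}\int\frac{(G')^a-1}{a}=\int\log G'.$$
If $P$ and $P_0$ have densities $f$ and $f_0$, then $G'=(f/f_0)\circ q$ a.e., and the right side is $\int\log(f/f_0)\,dP_0$. The case $Q_n=P$ is the inequality of Shao and Hahn (1995) from which the earlier proof starts.

**Proof of Theorem 3.1.** Fix an outcome for which (2.1) and the conclusions of Lemma A.1 and Proposition 2.1 hold. It suffices to show that $\{\hat\theta_n\}$ is bounded. The sequence then lies in a compact subset of $\Theta$, and the proof of Theorem 2.1 applies.

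Suppose that $|\hat\theta_n|\to\infty$ along a subsequence, and put $Q_n=P_{\hat\theta_n}$. By the Lindelöf property, countably many intervals $V=(a,b)$ satisfying (3.2) cover a set of $P_0$-probability one. Since $F_0(X_1)$ is uniform, the corresponding intervals $V^*=(F_0(a),F_0(b))$ cover almost all of $(0,1)$.

Let $K$ be a compact subinterval of one such $V^*$. For large $n$, every $J_j$ that meets $K$ has both endpoints in $V^*$, which implies $I_j\subset V$. Hence, along the subsequence,
$$\int_Kr_n^{Q_n}\le Q_n(V)\to0.$$
Finitely many such $K$ cover $(0,1)$ up to a set of arbitrarily small measure. So $r_n^{Q_n}\to0$ in measure along the subsequence, contradicting Lemma A.2. ∎
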